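# SUPERLINEAR CONVERGENCE OF UNSTABILIZED SQP WHEN THE REDUCED HESSIANS FORM A SEGMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright motivated stabilized sequential quadratic programming (SQP) with a degenerate problem on which one ordinary SQP step merely halves the error. We ask whether such steps can persist. We adopt his hypotheses: the Mangasarian–Fromovitz condition, strict complementarity, and second-order sufficiency at every multiplier. We also suppose that the reduced Hessians at the optimal multipliers lie on a line, as they do whenever the active Jacobian has rank deficiency one. We prove that ordinary unit-step SQP, started near the solution set and taking any KKT point of each subproblem whose primal step is small, has error at most $C\theta^{k^2}$ after $k$ iterations, with $\theta<1$. The exponent $k^2$ is optimal, convergence need not be Q-superlinear, and the method can diverge at rank deficiency two. Under errors of size $\mathbf u$, the worst-case attainable accuracy is of order $\mathbf u$ or $\sqrt{\mathbf u}$, according as the reduced Hessian varies by a factor below or above $(3+\sqrt5)/2$.

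**AMS(MOS) subject classifications.** 90C55, 90C30, 65K05

## 1. Introduction.

We study the ordinary SQP method near a local solution $z^*$ of the problem

$$\min\ \phi(z)\qquad\text{subject to } g(z)\le 0, \tag{1}$$

with smooth $\phi:\mathsf R^n\to\mathsf R$ and $g:\mathsf R^n\to\mathsf R^m$, when the Lagrange multiplier is not unique.

Write $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$, let $\mathcal B=\{i\mid g_i(z^*)=0\}$, and put $J=Dg_{\mathcal B}(z^*)$. The Karush–Kuhn–Tucker (KKT) conditions define the sets

$$\mathcal S_\lambda=\{\lambda\ge0\mid \mathcal L_z(z^*,\lambda)=0,\ \lambda^Tg(z^*)=0\},\qquad \mathcal S=\{z^*\}\times\mathcal S_\lambda .$$

If the columns of $Z$ are a basis of $\ker J$, the *reduced Hessian* is

$$A(\lambda)=Z^T\mathcal L_{zz}(z^*,\lambda)Z .$$

We use the hypotheses of Wright [14], namely the Mangasarian–Fromovitz constraint qualification (MFCQ), strict complementarity, and second-order sufficiency:

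$$J\bar y<0\ \text{ for some }\bar y, \tag{2}$$

$$\bar\lambda_{\mathcal B}>0\ \text{ for some }\bar\lambda\in\mathcal S_\lambda, \tag{3}$$

$$A(\lambda)\ \text{ is positive definite for all }\lambda\in\mathcal S_\lambda . \tag{4}$$

From an iterate $(z,\lambda)$, the method finds a KKT pair $(\Delta z,\lambda^+)$ of

$$\min_{\Delta z}\ \Delta z^TD\phi(z)+\tfrac12\Delta z^T\mathcal L_{zz}(z,\lambda)\Delta z\quad\text{subject to } g(z)+Dg(z)\Delta z\le0, \tag{5}$$

and moves to $(z^+,\lambda^+)=(z+\Delta z,\lambda^+)$.

**Example** (Wright [14]): Minimize $z_1$ over the two tangent discs

$$(z_1-2)^2+z_2^2\le4,\qquad (z_1-4)^2+z_2^2\le16 .$$

The solution is $z^*=0$. From $z=(\epsilon,\epsilon)$ and $\lambda=(1/4,0)$, one obtains $z^+=(0,\epsilon/2)+O(\epsilon^2)$ and $\lambda^+=(0,1/8)+O(\epsilon)$. The error therefore falls only by a constant factor, however small $\epsilon$ is.

This calculation prompted the addition of a stabilizing term to (5). But it concerns a single step, during which the multiplier crosses the whole of $\mathcal S_\lambda$. *On problems of this kind, does the unmodified iteration actually lose its superlinear rate?*

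We show that it does not. The relevant feature of the example is the dimension of a polytope of matrices:

$$\mathcal H=\{A(\lambda)\mid\lambda\in\mathcal S_\lambda\},\qquad r=\dim\mathcal H .$$

We have $r\le1$ in each of the following cases.

- The rank deficiency $|\mathcal B|-\operatorname{rank}J$ is at most one.
- The Hessians of the active constraints are multiples of one matrix. This covers any number of balls and half-spaces, and also one nonlinear constraint together with any number of linear ones.
- The subspace $\ker J$ has dimension at most one.

Our main result, Theorem 4.2, assumes (2)–(4) and $r\le1$. It states that iterates starting near $\mathcal S$ satisfy

$$\operatorname{dist}((z^k,\lambda^k),\mathcal S)\le C\,\theta^{k^2}\operatorname{dist}((z^0,\lambda^0),\mathcal S),\qquad \theta<1 . \tag{6}$$

As is usual for nonconvex subproblems, KKT pairs with a large primal step are excluded. The choice of $\lambda^+$ is unrestricted.

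The benchmark theorem for unmodified SQP is due to Bonnans [1] and assumes second-order sufficiency with a unique multiplier. Later extensions keep the uniqueness assumption; see [11] and the recent account in [7]. Results that allow several multipliers either assume that the iterates converge [2] or change the method. The latter group includes Fischer's multiplier correction [4], Wright's working-set variant [15], and stabilized SQP [14, 6, 3, 7, 16]. Wright [15] also showed that an SQP step is fast if the multiplier changes little. Our task is to prove that this happens often enough without being enforced.

The closest work in technique is that of Uskov [13] and Izmailov and Uskov [10]. They analyze the Newton iteration for purely quadratic equality-constrained problems and prove attraction to *critical* multipliers, at which the reduced Hessian is singular (see also [9]). Our leading-order model is their single-constraint iteration, with the multiplier confined to an interval containing no critical value.

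Section 3 reduces an SQP step to this model and counts the large moves of the multiplier. Section 4 proves (6) and determines the accuracy attainable in the presence of errors. Section 5 shows that the rate in (6) is optimal and that neither $r\le1$ nor (3) can be dropped. Section 6 adds equality constraints.

## 2. Assumptions, Preliminary Results, and Notation.

> *Standing Assumptions:* The point $z^*$ is a local solution of (1), the second derivatives of $\phi$ and $g$ are Lipschitz continuous near $z^*$, and (2), (3), and (4) hold.

We need three classical facts. By (2), the set $\mathcal S_\lambda$ is compact (Gauvin [5]). Hoffman's bound [8] gives

$$\operatorname{dist}(\lambda,\mathcal S_\lambda)=O(\|\mathcal L_z(z^*,\lambda)\|)\quad\text{for all }\lambda\ge0\text{ that vanish outside }\mathcal B. \tag{7}$$

Finally, suppose that a KKT point of a smooth parametric program satisfies MFCQ and second-order sufficiency. Then any neighborhood of the point contains a local minimizer of every sufficiently close perturbed program (Robinson [12, Theorem 3.1]).

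LEMMA 2.1. *Under the standing assumptions, for each $\delta>0$ the subproblem (5) has a KKT pair with $\|\Delta z\|\le\delta$ whenever $(z,\lambda)$ is close enough to $\mathcal S$.*

*Proof.* For $(z,\lambda)\in\mathcal S$, the point $\Delta z=0$ is a KKT point of (5) at which MFCQ holds. Its critical cone is $\ker J$ by (3), so (4) gives second-order sufficiency. Robinson's theorem and compactness of $\mathcal S$ provide nearby local minimizers. These are KKT points because MFCQ persists. □

To treat exact and inexact computation together, let $\mathbf u\ge0$. We call $(z,\lambda)\mapsto(z^+,\lambda^+)$ a *local step with error $\mathbf u$* if $\|z^+-z\|\le\delta$ and, for some vectors $f_1,f_2$ of norm at most $\mathbf u$,

$$\mathcal L_{zz}(z,\lambda)(z^+-z)+\mathcal L_z(z,\lambda^+)=f_1, \tag{8a}$$

$$s:=f_2-g(z)-Dg(z)(z^+-z)\ge0,\qquad\lambda^+\ge0,\qquad s^T\lambda^+=0 . \tag{8b}$$

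The constant $\delta>0$ is fixed in Theorem 3.1. For $\mathbf u=0$ these are the KKT conditions of (5), and we call the step *exact*. By Lemma 2.1, a KKT pair with least $\|\Delta z\|$ is an exact local step near $\mathcal S$.

From now on $z^*=0$. We write $W(\lambda)=\mathcal L_{zz}(0,\lambda)$ and let $P$ be the projection onto $\mathcal S_\lambda$. The distances of $(z,\lambda)$, $(z^+,\lambda^+)$, and $(z^k,\lambda^k)$ from $\mathcal S$ are $d$, $d^+$, and $d_k$. The *tangential part* of $z$ is $y=(Z^TZ)^{-1}Z^Tz$, so that $z-Zy=O(\|Jz\|)$. Constants implied by $O(\cdot)$ depend only on the problem and on $Z$.

When $r\le1$, simultaneous diagonalization of the endpoints of $\mathcal H$ lets us choose $Z$ so that

$$\mathcal H=\{I+tG\mid0\le t\le1\},\qquad G=\operatorname{diag}(b_i),\qquad b_i>-1 . \tag{9}$$

We define $t_k\in[0,1]$ by $A(P(\lambda^k))=I+t_kG$, taking $t_k=0$ if $G=0$, and put $\Delta_k=t_{k+1}-t_k$. For $b_i\neq0$, the numbers $\tau_i=-1/b_i$ are called *poles*. They all lie outside $[0,1]$.

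## 3. Step Size Estimates.

**3.1. The Primal Step.** Here $r$ is arbitrary. Consider a local step with $d$, $\delta$, and $\mathbf u$ small, and put

$$\zeta=\|z\|+\|z^+\|+\mathbf u,\qquad\pi=P(\lambda),\qquad\pi^+=P(\lambda^+).$$

For $i\notin\mathcal B$ we have $s_i>0$, and hence $\lambda_i^+=0$. The inner product of (8a) with $\bar y$ then shows that $\lambda^+$ is bounded. Consequently $\mathcal L_z(0,\lambda^+)=O(\zeta)$, and (7) yields

$$\lambda^+-\pi^+=O(\zeta). \tag{10}$$

Next, Taylor expansion gives $s_{\mathcal B}=-Jz^++O(d\zeta+\mathbf u)$. Since $J^T(\bar\lambda-\pi^+)_{\mathcal B}=0$ and $s^T\lambda^+=0$,

$$\bar\lambda^Ts=(\pi^+-\lambda^+)^Ts+O(d\zeta+\mathbf u)=O(\zeta)\|s_{\mathcal B}\|+O(d\zeta+\mathbf u).$$

By (3), the left side is at least a positive multiple of $\|s_{\mathcal B}\|$. As $\zeta$ is small, we conclude that

$$s_{\mathcal B}=O(d\zeta+\mathbf u),\qquad z^+-Zy^+=O(d\zeta+\mathbf u). \tag{11}$$

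Now multiply (8a) by $Z^T$ and expand about the origin. Using $Z^T\mathcal L_z(0,\lambda^+)=0$, (10), and (11), we find

$$A(\pi)y^+=Z^T[W(\pi)-W(\pi^+)]z+O(d\zeta+\mathbf u). \tag{12}$$

The inverse of $A(\pi)$ is uniformly bounded. Thus $\zeta=O(\|z\|+d\zeta+\mathbf u)$, and for small $d$,

$$\zeta=O(\|z\|+\mathbf u). \tag{13}$$

It remains to see how the subproblem selects its multiplier. For $\hat\lambda\in\mathcal S_\lambda$ we have $\hat\lambda^Ts\ge0=(\lambda^+)^Ts$. So (10), (11), and (13) give

$$(\hat\lambda-\pi^+)^Ts\ge(\lambda^+-\pi^+)^Ts\ge-O(d^3+\mathbf u).$$

The function $(\hat\lambda-\pi^+)^Tg$ has zero value and zero gradient at the origin, and its Hessian there is $W(\hat\lambda)-W(\pi^+)$. Expanding the left side above, we obtain

$$\tfrac12z^T[W(\hat\lambda)-W(\pi^+)](z-2z^+)\ge-O(d^3+\mathbf u). \tag{14}$$

The following theorem records these estimates in tangential coordinates. Its first bound is essentially contained in [15].

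THEOREM 3.1. *Under the standing assumptions there are $\delta,\bar\epsilon>0$ with the following properties. An exact local step exists whenever $d\le\bar\epsilon$. Every local step with $d,\mathbf u\le\bar\epsilon$ satisfies*

$$d^+=O(\|z\|+\mathbf u),\qquad z^+-Zy^+=O(d^2+\mathbf u), \tag{15}$$

$$A(\pi)y^+=[A(\pi)-A(\pi^+)]y+O(\|z-Zy\|+d^2+\mathbf u), \tag{16}$$

$$y^T[H-A(\pi^+)](y-2y^+)\ge-O(d\|z-Zy\|+d^3+\mathbf u)\quad\text{for all }H\in\mathcal H. \tag{17}$$

*Proof.* Insert (13) into (10)–(12), and replace $z$ and $z^+$ by $Zy$ and $Zy^+$ in (12) and (14). Existence follows from Lemma 2.1 after $\bar\epsilon$ is reduced. □

**3.2. The Multiplier Step.** When $r\le1$, relation (16) says that, to leading order, the error is multiplied by a factor $O(|\Delta_k|)$. In Section 4 we show that (16) and (17) lead to the recursion

$$w_{k+1,i}\ \propto\ \frac{w_{k,i}}{(\tau_i-t_k)(\tau_i-t_{k+1})},\qquad m_k=\sum_iw_{k,i}\tau_i, \tag{18a}$$

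$$\Big|\,t_{k+1}-\Pi\Big(\frac{t_k+m_k}2\Big)\Big|\le\eta . \tag{18b}$$

Here each $w_k$ is a probability vector, $\Pi$ is the projection onto $[0,1]$, and $\eta$ is a tolerance. This is a form of shifted inverse iteration, and our proof starts from the familiar dominance of the nearest eigenvalue. The next bound does not depend on how long the recursion runs.

LEMMA 3.2. *Given finitely many real numbers $\tau_i\notin[0,1]$, there is an integer $C_0\ge1$ with the following property. Let $0<\eta<1$, and let $t_k\in[0,1]$ and $w_k$ satisfy (18) on an interval of indices. Then $|\Delta_k|>C_0\eta$ for at most $C_0\log(1/\eta)$ of these indices. If all $\tau_i$ lie on one side of $[0,1]$, there are at most $C_0$ such indices.*

*Proof.* Since $|\Delta_k|\le1$ and $C_0$ may be enlarged, we can assume that $\eta$ is small. We merge equal poles by adding their weights. We also discard poles of zero weight, since such weights remain zero. Only finitely many sets of poles can result. Let $h>0$ be the least distance from a pole to $[0,1]$.

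*Step 1: drift to an endpoint.* Suppose that $m_k\ge1+h/2$ throughout an interval of indices. For $\eta\le h/8$, (18b) gives

$$t_{k+1}\ge\min\{1-\eta,\ t_k+h/8\}.$$

Hence $|\Delta_k|\le\eta$ for all but $O(1)$ indices of the interval. The same is true if $m_k\le-h/2$ throughout. This settles the case in which all poles lie on one side.

*Step 2: reduction to two poles.* Let $\tau_i$ and $\tau_j$ lie on the same side of $[0,1]$, with $\tau_i$ the nearer. By (18a), each step multiplies $w_{k,i}/w_{k,j}$ by at least a fixed factor greater than one. So this ratio lies in $[\eta,1/\eta]$ for only $O(\log(1/\eta))$ consecutive indices. It is smaller before them and larger after them.

Remove these indices for every such pair. The remaining indices split into $O(1)$ intervals, on each of which two fixed poles $\tau_-<0$ and $\tau_+>1$ carry all but $O(\eta)$ of the weight. It suffices to treat one such interval $\mathcal I$.

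*Step 3: a change of variables.* Apply the increasing affine map that sends $\tau_\pm$ to $\pm1$. It sends $t_k$ to a number $\sigma_k$, and $[0,1]$ to an interval $[\alpha,\beta]\subset(-1,1)$, whose projection we denote by $\Pi'$. Put

$$v_k=\tfrac12\log(w_{k,+}/w_{k,-}),\qquad\xi_k=v_k+\operatorname{artanh}\sigma_k .$$

For $k\in\mathcal I$, the image of $m_k$ is $\tanh v_k+O(\eta)$. Moreover, (18a) gives the exact relation

$$v_{k+1}=v_k+\operatorname{artanh}\sigma_k+\operatorname{artanh}\sigma_{k+1}.$$

By the addition formula for $\tanh$, we obtain for $k\in\mathcal I$

$$\xi_{k+1}=\xi_k+2\operatorname{artanh}\sigma_{k+1},\qquad|\sigma_{k+1}-\Pi'(c_k\tanh\xi_k)|\le C_1\eta . \tag{19}$$

Here $C_1$ is a constant, and $c_k=\frac12(1+\sigma_k\tanh v_k)$ lies in $[c_*,1]$ for a constant $c_*>0$. Since $\xi_k-v_k$ is bounded, there is a constant $R\ge1$ such that $\xi_k\ge R$ implies $m_k\ge1+h/2$, and $\xi_k\le-R$ implies $m_k\le-h/2$.

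*Step 4: counting.* If $0\notin[\alpha,\beta]$, then $\xi_k$ is monotone, with increments bounded away from zero. Only $O(1)$ indices have $|\xi_k|<R$. The others form at most two intervals, to which Step 1 applies.

Suppose instead that $0\in[\alpha,\beta]$. Let $c'$ be the least positive number among $|\alpha|$, $\beta$, and $c_*\tanh1$. Put $C_2=2C_1/c'$, and assume $C_2\eta\le1$. Let $j$ be the first index of $\mathcal I$ with $|\sigma_{j+1}|>(C_1+C_2)\eta$. Before $j$, or throughout $\mathcal I$ if there is no such index, all steps but the first have $\Delta_k=O(\eta)$.

By symmetry, assume $\sigma_{j+1}>0$. Then $\beta>0$, and (19) implies $\xi_j>C_2\eta$. Whenever $k\in\mathcal I$ and $\xi_k\ge C_2\eta$, we have

$$\sigma_{k+1}\ge c'\min\{\xi_k,1\}-C_1\eta\ge\tfrac12c'\min\{\xi_k,1\},$$

and therefore $\xi_{k+1}\ge\xi_k+c'\min\{\xi_k,1\}$. So $\xi_k\ge R$ at every index of $\mathcal I$ that lies more than $O(\log(1/\eta))$ steps beyond $j$. Step 1 applies to these indices. □

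## 4. Local Convergence.

The model (18) loses its validity when the error drops to the size of the neglected Taylor terms. In that event, however, the iteration has already made rapid progress. The next lemma covers both possibilities.

LEMMA 4.1. *Let the standing assumptions hold with $r\le1$. There are $M\ge1$ and $c>0$ with the following property. Suppose that $N\ge1$, $\epsilon>0$, and*

$$d_0\le\epsilon,\qquad\omega:=\epsilon+\mathbf u/\epsilon^2\le M^{-N}.$$

*Then any $N$ consecutive local steps with error $\mathbf u$ keep $d_k\le\bar\epsilon$, and*

$$d_N\le M^N\big(\exp(-cN^2)+\sqrt\omega\big)\,\epsilon . \tag{20}$$

*Proof.* Write $a\lesssim b$ if $a\le C^Nb$ for a constant $C$ independent of $N$, $M$, $\epsilon$, $\mathbf u$, and the iterates. Since $\mathbf u\le\epsilon^2$, induction with (15) gives

$$d_k\lesssim\epsilon,\qquad\|z^k-Zy^k\|\lesssim\epsilon^2\qquad(1\le k\le N).$$

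For large $M$, Theorem 3.1 applies throughout this induction. It suffices to prove, for $N\ge2$, that

$$\|z^N\|\lesssim(\exp(-cN^2)+\sqrt\omega)\,\epsilon . \tag{21}$$

Indeed, (15) then bounds $d_{N+1}$ in the same way, and enlarging $M$ absorbs the shift of index and the first two iterates.

Using the actual values $t_k$, define

$$p^1=y^1/\epsilon,\qquad p^{k+1}=-\Delta_k(I+t_kG)^{-1}Gp^k . \tag{22}$$

The matrices here are uniformly bounded. Thus $\|p^k\|\lesssim1$, and (16) gives $\|p^k-y^k/\epsilon\|\lesssim\epsilon$. Dividing (17) by $\epsilon^2$, we obtain a constant $C_3$ such that

$$(t-t_{k+1})\,(p^k)^TG(p^k-2p^{k+1})\ge-C_3^N\omega\qquad(0\le t\le1,\ 1\le k<N). \tag{23}$$

Set

$$q_k=\sum_i\frac{b_i^2(p_i^k)^2}{1+t_kb_i},\qquad\eta=\exp\Big(-\frac N{2C_0}\Big).$$

For $k\ge2$ the vector $p^k$ lies in the range of $G$, so $\|p^k\|^2=O(q_k)$.

*Case 1: $2q_k\eta^2\le C_3^N\omega$ for some $k$ with $2\le k\le N$.* Then (22) gives $\|p^N\|\lesssim\sqrt\omega/\eta\lesssim\sqrt\omega$. This case includes $G=0$.

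*Case 2: $2q_k\eta^2>C_3^N\omega$ for all such $k$.* For $b_i\ne0$, let $w_{k,i}$ be the $i$th term of $q_k$ divided by $q_k$. Since $1+tb_i=b_i(t-\tau_i)$, the recursion (22) implies (18a). We also have

$$(p^k)^TGp^k=q_k(t_k-m_k),\qquad(p^k)^TGp^{k+1}=-q_k\Delta_k .$$

With $\hat t=(t_k+m_k)/2$, inequality (23) therefore yields

$$(t_{k+1}-t)(t_{k+1}-\hat t)\le\eta^2\qquad(0\le t\le1).$$

Take $t=\Pi\hat t$ and use the projection inequality $(t_{k+1}-\Pi\hat t)(\Pi\hat t-\hat t)\ge0$. We get $(t_{k+1}-\Pi\hat t)^2\le\eta^2$, which is (18b).

By Lemma 3.2, at most $N/2$ of the indices $2,\dots,N-1$ have $|\Delta_k|>C_0\eta$. Hence

$$\|p^N\|\lesssim\prod_{k=2}^{N-1}|\Delta_k|\lesssim\eta^{N/2-2}\lesssim\exp\Big(-\frac{N^2}{4C_0}\Big).$$

Since $\|z^N\|\lesssim\epsilon(\|p^N\|+\epsilon)$, both cases give (21) with $c=1/(4C_0)$. □

THEOREM 4.2. *Let the standing assumptions hold with $r\le1$. There are $\epsilon_0>0$, $C\ge1$, and $\theta\in(0,1)$ with the following property. If $d_0\le\epsilon_0$, then exact local steps can be taken indefinitely, and every resulting sequence satisfies*

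$$d_k\le C\,\theta^{k^2}d_0\qquad(k=0,1,2,\dots).$$

*Proof.* If $d_0=0$, the claim follows from (15). Otherwise define

$$N(\epsilon)=\big\lfloor\sqrt{\log(1/\epsilon)/(2c)}\big\rfloor .$$

For all small $\epsilon$ we have $N(\epsilon)\ge1$ and $\epsilon\le M^{-N(\epsilon)}$. Also $\sqrt\epsilon\le\exp(-cN^2)$ for $N\le N(\epsilon)$. So if $d_0\le\epsilon$, Lemma 4.1 with $\mathbf u=0$ gives

$$d_N\le2M^N\exp(-cN^2)\,\epsilon\le C\exp(-cN^2/2)\,\epsilon\qquad(0\le N\le N(\epsilon)). \tag{24}$$

At $N=N(\epsilon)$ the middle expression is $\epsilon^{3/2-o(1)}$, which is at most $\epsilon^{4/3}$ for small $\epsilon$.

We apply this estimate in consecutive blocks. Put

$$E_j=(4/3)^j\log(1/d_0),\qquad k_0=0,\qquad k_{j+1}=k_j+N(\exp(-E_j)).$$

By induction the iterates remain in the range of Theorem 3.1, and $d_{k_j}\le\exp(-E_j)$. Summing a geometric series gives $k_{j+1}\le C_4\sqrt{E_j}$, with $C_4$ independent of $d_0$.

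For $k\le k_1$, the theorem follows from (24) with $\epsilon=d_0$. For $k_j\le k\le k_{j+1}$ with $j\ge1$, we use $E_j-E_0\ge E_j/4$ to obtain

$$d_k\le C\exp(-E_j)\le C\exp(-E_j/4)\,d_0\le C\exp\big(-k^2/(4C_4^2)\big)\,d_0 .\qquad\square$$

For problems constrained by balls and half-spaces, including Wright's example, more is true.

COROLLARY 4.3. *In Theorem 4.2, suppose also that the difference of the endpoints of $\mathcal H$ is semidefinite. Then, for small enough $d_0$, there is a fixed integer $\ell$ such that $d_{k+\ell}=O(d_k^{5/4})$ for all $k$.*

*Proof.* The matrix $G$ is semidefinite, so all poles lie on one side of $[0,1]$. Repeat the proof of Lemma 4.1 with $\epsilon=d_0>0$, $N=C_0+3$, and $\eta=\epsilon^{1/4}$. Case 1 gives $p^N=O(\epsilon^{1/4})$. In Case 2, the last assertion of Lemma 3.2 provides an index with $|\Delta_k|\le C_0\eta$, which gives the same bound. Thus $d_{N+1}=O(d_0^{5/4})$. The argument can be restarted at any iterate. □

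We next allow $\mathbf u>0$. As in [14], errors in evaluation and in the linear algebra are modeled as perturbations of the step equations, here the vectors $f_1$ and $f_2$ in (8). Wright showed that the stabilized method reduces the residual to the level of $\mathbf u$. For the unstabilized method, the outcome depends on the quantity

$$\kappa=\max\Big\{\frac{y^TH'y}{y^THy}\ \Big|\ H,H'\in\mathcal H,\ y\ne0\Big\},$$

which we take to be $1$ if $\ker J=\{0\}$. Let $\kappa_*=(3+\sqrt5)/2$, so that $(\kappa_*-1)^2=\kappa_*$.

THEOREM 4.4. *Let the standing assumptions hold with $r\le1$. There is a constant $C$ such that the following statements hold for all small $d_0$ and $\mathbf u>0$.*

(a) *Every sequence of local steps with error $\mathbf u$ has $\limsup d_k\le C\sqrt{\mathbf u}$.*

(b) *If $\kappa<\kappa_*$, every such sequence has $\limsup d_k\le C\mathbf u$.*

(c) *If $\kappa>\kappa_*$, then for a suitable starting point there is a periodic sequence of such steps with $C^{-1}\sqrt{\mathbf u}\le\|z^k-z^*\|\le d_k\le C\sqrt{\mathbf u}$ for all $k$.*

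*Proof.* (a) Fix $N$ with $M^N\exp(-cN^2)\le1/4$, and put $\omega_0=M^{-2N}/16$. If $\sqrt{2\mathbf u/\omega_0}\le\epsilon\le\omega_0/2$, then $\omega\le\omega_0$, and (20) gives $d_N\le\epsilon/2$. By induction,

$$d_{(j+1)N}\le\tfrac12\max\big\{d_{jN},\ \sqrt{2\mathbf u/\omega_0}\big\}.$$

The intermediate iterates are controlled by (15).

(b) By (a), $d_k^2=O(\mathbf u)$ for large $k$. With $a_{k,i}=1+t_kb_i$, relations (15) and (16) then give

$$y_i^{k+1}=(1-a_{k+1,i}/a_{k,i})\,y_i^k+O(\mathbf u).$$

It follows that

$$\frac{|y_i^{k+1}|}{\sqrt{a_{k+1,i}}}\le\bigg|\sqrt{\frac{a_{k,i}}{a_{k+1,i}}}-\sqrt{\frac{a_{k+1,i}}{a_{k,i}}}\bigg|\ \frac{|y_i^k|}{\sqrt{a_{k,i}}}+O(\mathbf u).$$

The coefficient is at most $\kappa^{1/2}-\kappa^{-1/2}$, which is less than one. Hence $\limsup\|y^k\|=O(\mathbf u)$, and (15) completes the argument.

(c) The strictly complementary multipliers form a convex dense subset of $\mathcal S_\lambda$. By continuity of the largest generalized eigenvalue, two of them satisfy $A(\lambda'')v=\kappa_*A(\lambda')v$ for some $v\ne0$. Let $\pi^k=\lambda'$ for even $k$ and $\pi^k=\lambda''$ for odd $k$. For a constant $\gamma>0$, put

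$$z^0=\gamma\sqrt{\mathbf u}\,Zv,\qquad z^1=(1-\kappa_*)z^0,\qquad z^{k+2}=-z^k .$$

Note that $z^2=(1-1/\kappa_*)z^1$. Consequently $Z^T$ annihilates each vector

$$W(\pi^k)(z^{k+1}-z^k)+W(\pi^{k+1})z^k .$$

This vector therefore equals $-J^T\nu^{k+1}$, where $\nu^k=O(\gamma\sqrt{\mathbf u})$ has period four. Define $\lambda^k$ by adding $\nu^k$ to the $\mathcal B$ components of $\pi^k$. Then $\lambda^k\ge0$ for small $\mathbf u$.

Taylor expansion shows that (8a) holds with $f_1=O(\gamma^2\mathbf u)$. Since $Jz^{k+1}=0$, (8b) holds with $s_{\mathcal B}=0$ and $f_2=O(\gamma^2\mathbf u)$. A small fixed $\gamma$ makes both errors at most $\mathbf u$. □

In Wright's example the reduced Hessian ranges over $[1/4,1/2]$, so $\kappa=2$. Ordinary SQP therefore both converges R-superlinearly and attains accuracy $O(\mathbf u)$ on that problem.

## 5. Examples.

Our examples are built on the problem

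$$\min_{x,y}\ x\qquad\text{subject to }\ \tfrac12y^TA_jy\le x,\quad j=1,\dots,m, \tag{25}$$

with positive definite matrices $A_j$. The standing assumptions hold at the origin, $\mathcal S_\lambda$ is the unit simplex, and $A(\lambda)=\sum_j\lambda_jA_j$.

For $\lambda\in\mathcal S_\lambda$ the subproblem is convex and has a unique primal solution. Its KKT conditions say that $\lambda^+\in\mathcal S_\lambda$ and

$$A(\lambda)(y-y^+)=A(\lambda^+)y,\qquad\lambda_j^+>0\ \Rightarrow\ j\text{ minimizes }y^TA_j(y-2y^+). \tag{26}$$

The minimum value is $-2x^+$. These conditions are homogeneous in $y$, so any orbit can be scaled to start arbitrarily near $\mathcal S$. Below, $e_i$ is the $i$th coordinate vector.

**Example 1: the exponent $k^2$ is optimal.** Let $G=\operatorname{diag}(1,-1,-\frac12)$ and $A_{1,2}=I\pm G/2$. Here we write $A(\lambda)=I+tG$ with $|t|\le\frac12$. Provided that $|t+\Delta|\le\frac12$, the solution of (26) is

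$$\Delta=-\frac{y^TGy}{2y^TG(I+tG)^{-1}Gy},\qquad t^+=t+\Delta,\qquad y^+=-\Delta(I+tG)^{-1}Gy .$$

Put $a=y_2^2/y_1^2-1$ and $b=y_3^2/y_1^2$. As long as $\Delta\ne0$, the triple $X=(t,a,b)$ evolves by the map

$$F(X)=\bigg(t+\frac{a+b/2}{\frac2{1+t}+\frac{2(1+a)}{1-t}+\frac b{2-t}},\ \ (1+a)\Big(\frac{1+t}{1-t}\Big)^2-1,\ \ b\Big(\frac{1+t}{2-t}\Big)^2\bigg).$$

We have $F(0)=0$ and

$$DF(0)=\begin{bmatrix}1&1/4&1/8\\4&1&0\\0&0&1/4\end{bmatrix}.$$

The eigenvalues are $0$, $2$, and $1/4$, and the last has eigenvector $v=(3,-16,14)$. Let $P_\mu$ denote the spectral projectors, and put $\Psi(X)=F(X)-DF(0)X=O(\|X\|^2)$. A sequence $X_k=\gamma4^{-k}v+R_k$ is an orbit of $F$ if

$$R_k=P_0\Psi(X_{k-1})-\sum_{\mu\in\{2,\,1/4\}}\ \sum_{j\ge k}\mu^{k-1-j}P_\mu\Psi(X_j),$$

where the first term is omitted for $k=0$. In the norm $\sup_k16^k\|R_k\|$, the right side maps a ball of radius $O(\gamma^2)$ into itself with Lipschitz constant $O(\gamma)$. It therefore has a fixed point for small $\gamma>0$.

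Along this orbit $b>0$, $a>-1$, and $|t|<\frac12$, while $|\Delta_k|=\frac94\gamma4^{-k}(1+O(\gamma))$. So the orbit comes from an SQP sequence. Since $|y_1^{k+1}|=|\Delta_k||y_1^k|/(1+t_k)$ and $x^{k+1}=O(\|y^k\|^2)$, we obtain

$$d_k=2^{-k^2+O(k)} .$$

This sequence needs on the order of $\sqrt{\log(1/\epsilon)}$ iterations to reach accuracy $\epsilon$, matching Theorem 4.2.

**Example 2: linear steps can recur forever.** Take $A_1=\operatorname{diag}(3,4)$ and $A_2=\operatorname{diag}(4,3)$. Add $\frac13(v_j^Ty)^3$ to the left side of the $j$th constraint, where $v_1=(1,4)$ and $v_2=(4,1)$. Theorem 4.2 still applies, and the subproblems near $\mathcal S$ remain convex with unique primal solutions.

Start from $x=0$, $y=\epsilon(1,3)$, and $\lambda=(1,0)$. Enforcing only the second constraint gives

$$y^+=\epsilon(-\tfrac13,\tfrac34)+O(\epsilon^2),\qquad\lambda^+=(0,1).$$

The first linearized constraint is then strictly satisfied, because $y^T(A_1-A_2)(y-2y^+)=\frac{17}6\epsilon^2+O(\epsilon^3)$.

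Since $(y^+)^T(A_1-A_2)y^+=(\frac9{16}-\frac19)\epsilon^2+O(\epsilon^3)$, the next step also has only the second constraint active. With $\rho=v_2^Ty^+=-\frac7{12}\epsilon+O(\epsilon^2)$, it gives

$$y^{++}=\rho^2(A_2+2\rho v_2v_2^T)^{-1}v_2=\epsilon'(3,1),$$

where $\epsilon'$ has exact order $\epsilon^2$. Also $x^{++}=O(\epsilon')$. This is the initial configuration of $y$ and $\lambda$ with the two indices exchanged. Hence $d_{2j+1}/d_{2j}$ is bounded away from zero, and convergence is not Q-superlinear.

**Example 3: divergence when $r=2$.** Define $T$ by $Te_1=e_2$, $Te_2=e_3$, and $Te_3=-e_1$, and let

$$A_1=\begin{bmatrix}58&9&-5\\9&2&-5\\-5&-5&40\end{bmatrix},\qquad A_2=TA_1T^T,\qquad A_3=TA_2T^T .$$

The leading minors of $A_1$ are $58$, $35$, and $350$, so all three matrices are positive definite. We have $TA_3T^T=A_1$ and

$$A_2e_1=(40,5,5)=A_1(e_1-2e_2),\qquad A_3e_1=(2,-5,-9).$$

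The values of $e_1^TA_j(e_1-4e_2)$ for $j=1,2,3$ are $22$, $20$, and $22$. By (26), the unique step from $y=\epsilon e_1$ and $\lambda=(1,0,0)$ leads to $y^+=2\epsilon e_2$ and $\lambda^+=(0,1,0)$. By symmetry,

$$y^k=\epsilon(2T)^ke_1\qquad\text{for all }k .$$

Thus SQP diverges from points arbitrarily near $\mathcal S$ on a convex problem with four variables, three constraints, and rank deficiency two.

**Example 4: strict complementarity is needed.** Let $y\in\mathsf R^4$, and add the bounds $y\ge0$ to (25). With $e=(1,1,1,1)$, take

$$A_{1,2}=11I+10ee^T\pm\begin{bmatrix}1&2&0&-2\\2&-1&-2&0\\0&-2&1&2\\-2&0&2&-1\end{bmatrix}.$$

The last matrix has norm at most $5$, so $A_1$ and $A_2$ are positive definite. MFCQ holds and the rank deficiency is one, but the optimal multipliers of the bounds are zero.

Start from $y=\epsilon e_1$, with multipliers $(1,0)$ on the quadratic constraints. The step leads to $y^+=\epsilon e_2/5$ with multipliers $(0,1)$. Indeed, $y^T(A_1-A_2)(y-2y^+)=\frac25\epsilon^2>0$, and the multipliers of the bounds are

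$$A_1(y^+-y)+A_2y=\epsilon(\tfrac25,\,0,\,\tfrac85,\,6),$$

which are nonnegative and complementary to $y^+$. A cyclic shift of the coordinates exchanges $A_1$ and $A_2$. Hence $\|y^k\|=5^{-k}\epsilon$ for all $k$, and convergence is only linear.

## 6. Equality Constraints.

The results of Sections 3 and 4 remain valid when constraints $h(z)=0$ of the same smoothness are added to (1). In that case MFCQ also requires that $Dh(z^*)$ have full row rank and that $Dh(z^*)\bar y=0$. We append $Dh(z^*)$ to $J$ in the definitions of $Z$ and $\mathcal H$. In (8b), the new multipliers are free and the new components of $s$ are zero.

Only the boundedness of the multipliers in Section 3.1 needs a different argument. Let $\chi^+$ be the multiplier of the equalities. The inner product of (8a) with $\bar y$ gives $\|\lambda^+\|=O(1+\|z\|\|\chi^+\|)$, while full rank gives $\|\chi^+\|=O(1+\|\lambda^+\|)$. So both vectors are bounded for small $z$.

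The three classical facts of Section 2 hold for mixed constraints. Our inequalities involving $s$ are unchanged, since its new components vanish. The rest of the analysis applies as written.

## 7. Discussion.

Under the standing assumptions with $r\le1$, superlinear convergence does not require stabilization, and the benefit of stabilizing can be measured. It lowers the worst-case iteration count from order $\sqrt{\log(1/\epsilon)}$ to $O(\log\log(1/\epsilon))$. When $\kappa>\kappa_*$, it also removes a worst-case accuracy barrier at $\sqrt{\mathbf u}$. Already for $r=2$, Example 3 shows that the unmodified method may fail to converge.

Our conclusions have some limits. They are local and concern unit steps. They control the distance to $\mathcal S$, and do not assert that the multipliers converge to a point. The constants in our proof depend on the gaps between the poles. Examples 1 and 3 use specially chosen starting points, and Theorem 4.4(c) uses specially chosen errors, so these results describe worst-case behavior.

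Two cases are left open. One is the attainable accuracy when $\kappa=\kappa_*$. The other is whether divergence is possible when $r\ge2$ and $\ker J$ is two-dimensional, since Example 3 uses three dimensions.
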